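# Limits of Trimmed Persistent Homology: A Sharp Lower Bound on the Trimming Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahato and Dhar proposed to make persistent homology robust by discarding the observations with the largest and smallest average distances to the others. This article bounds from below what that rule must let through in Euclidean space. If the retained set has a Čech bar $(b,d)$ in degree $k\ge1$, then the region below the upper trimming threshold contains a full-dimensional ball of radius $\sqrt{k/(k+1)}\,\sqrt{d^2-b^2}$. This holds for every sample and every compactly supported distribution. In dimension at least $k+2$, no larger constant is valid for all trimming proportions. Vietoris–Rips bars obey the same bound with the constant $1/\sqrt{18}$. Consequently, if the data lie in a hyperplane, an outlier can be placed at least that far from the hyperplane and still be retained. We also show that the region is always within a factor $14$ of a prolate spheroid. Finally, for cycles carried by a sublevel set, we find the best constant when the distance is replaced by any power $p<2$.

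## 1 Introduction

Persistent homology describes the loops and cavities of a data set, and a few outliers can change that description completely. Mahato and Dhar (2025) address this by ranking the observations by average distance to the rest of the sample and removing both tails of the ranking. Such a rule is useful only if the region it accepts stays close to the signal. We show that the topology of the signal itself limits how close it can stay. To keep a loop, the rule must accept a region that is thick in every direction, including directions in which the data do not vary.

### 1.1 Literature Review and Contribution

Under regularity and coupling assumptions, Mahato and Dhar (2025) state a convergence rate for the trimmed sample diagram towards the trimmed population diagram of the same distribution. That statement does not say which outliers are removed, and their evidence on this point is numerical. Our results use neither their theorem nor its assumptions.

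Level sets of an average distance are classically called polyellipses. Erdős and Vincze (1982) showed that they cannot approximate an equilateral triangle, and Vincze, Kovács and Csorvássy (2017) extended this to regular polygons. The closest result we know in general dimension is infinitesimal. Cohen et al. (2016, Lemma 4) show that, at its minimizer, a smoothed average distance has a Hessian comparable to a multiple of the identity minus a matrix of rank one. On the topological side, Balitskiy, Coskunuzer and Mémoli (2024) bound lifetimes by Alexandrov and Kolmogorov widths. Such bounds alone cannot produce a full-dimensional ball, since a convex set containing a circle may be flat.

Our main contribution is a sharp inequality between persistence and the inradius of the trimming region (Theorem 1). It gives a dimension-free description of that region (Theorem 2). For data in a proper affine subspace, it also gives outliers that survive trimming and create bars comparable to the genuine ones (Theorem 3). Theorem 4 identifies the power of the distance at which the obstruction disappears.

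The proofs borrow two tools. One is the Morse theory of partially convex functions, due to Sha (1986) and Wu (1987), together with the Riesz kernels for these functions; see Harvey and Lawson (2013). The other is an inequality for spherical means, due to Bonami (1970) on the circle and to Ivanisvili et al. (2020) on higher spheres.

### 1.2 Challenges

A persistent cycle need not be round or lie in a subspace of low dimension, so an inequality for spherical means cannot be applied to it directly. We need a comparison principle showing that the round sphere is nevertheless extremal. In addition, the cycles of a sample appear only after thickening, and the thickened sample can leave the trimming region.

### 1.3 Organization

Section 2 fixes the topological notation, and Section 3 describes the trimming rule. Section 4 states the results, and Section 5 gives the examples that establish sharpness. Section 6 lists what remains open. The proofs are in the Appendix.

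## 2 Background

### 2.1 Persistent Homology and Persistence Diagram

Homology has coefficients in $\mathbb Z_2$. For a compact set $A\subset\mathbb R^m$, let $A^\varepsilon$ be its open $\varepsilon$-neighbourhood. By the persistent nerve theorem, the filtration $(A^\varepsilon)$ has the same persistent homology as the Čech filtration (see Balitskiy et al., 2024, Theorem 2.6). The Vietoris–Rips complex $\mathbb{VR}_\varepsilon(A)$ consists of the finite subsets of $A$ of diameter at most $2\varepsilon$. A *bar* is a point $(b,d)$, $b<d$, of a persistence diagram.

### 2.2 Definitions

**Holes.** Let $k\ge1$ and $0\le b<d$. We say that $A$ has a *$k$-hole over $(b,d)$* if
$$H_k(A^{b'})\to H_k(A^{d'})\quad\text{is nonzero whenever } b<b'<d'<d .$$
This forces $k<m$ and $d<\infty$. The *size* of the hole is $\rho=\sqrt{d^2-b^2}$, which is at least the lifetime $d-b$.

Every Čech bar of degree $k$ gives a $k$-hole. A Vietoris–Rips bar $(b,d)$ of degree $k$ gives a $k$-hole over $(\sqrt{2k/(k+1)}\,b,\ d)$ if this interval is nonempty. Indeed, by Jung's theorem a $k$-simplex of diameter at most $2\varepsilon$ lies in a closed ball of radius $\sqrt{2k/(k+1)}\,\varepsilon$, and the Čech complex is contained in the Vietoris–Rips complex. Nothing is lost when $k=1$ or $b=0$.

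**Inradius.** For $K\subset\mathbb R^m$, let $r(K)$ be the supremum of the radii of the $m$-dimensional balls contained in $K$.

**Spherical means.** Let $\sigma_R$ be the uniform distribution on the sphere of radius $R$ in $\mathbb R^{k+1}$, and let $S^k$ be the unit sphere. For a unit vector $e\in\mathbb R^{k+1}$, put
$$M_k(\rho,s)=\int|\rho\theta-se|\,d\sigma_1(\theta).$$
This function is symmetric in its arguments. It is convex and nondecreasing in $s\ge0$, and $M_k(\rho,s)\ge s$.

## 3 Methodology

### 3.1 Trimming by Average Distance

Throughout, $\mathbb P$ is a compactly supported probability measure on $\mathbb R^m$, and
$$\bar D(x)=\int|x-y|\,d\mathbb P(y),\qquad K_t=\{x\in\mathbb R^m:\bar D(x)\le t\}.$$
The sets $K_t$ are compact and convex.

As in Mahato and Dhar (2025), the trimming proportions are either two-sided, with $\alpha_1,\alpha_2\in[0,\frac12)$, or one-sided, with $\alpha_1\in[0,1)$ and $\alpha_2=0$. Let $t_1$ and $t_2$ be the lower quantiles of $\bar D(X)$, $X\sim\mathbb P$, of orders $1-\alpha_1$ and $\alpha_2$. The trimmed support is
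$$\mathcal S=\{x\in\mathbf{Supp}(\mathbb P):t_2\le\bar D(x)\le t_1\}.$$

For a sample of size $n$, the *score* of an observation is its value of $\bar D$ under the empirical measure $\mathbb P_n$. The thresholds $t_1$ and $t_2$ are then the order statistics of the scores with ranks $n-\lfloor\alpha_1n\rfloor$ and $\lfloor\alpha_2n\rfloor+1$. Observations with score in the closed interval $[t_2,t_1]$ are retained.

### 3.2 The Trimming Region

In both settings we call $K_{t_1}$ the *trimming region*. It contains the retained set, and every point of its boundary passes both thresholds.

### 3.3 Other Powers of the Distance

Put $\phi_p(u)=(u^{p/2}-1)/p$ for $p\neq0$, and $\phi_0(u)=\frac12\log u$. Define
$$\bar D_p(x)=\int\phi_p(|x-y|^2)\,d\mathbb P(y)\in[-\infty,\infty).$$
The case $p=1$ is the rule above. For $0<p<1$ one obtains the same rule in the metric $|x-y|^p$. For $p\le0$ the score is a singular potential.

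## 4 Main Results

### 4.1 Persistence Forces a Ball

**Theorem 1.** *Let $k\ge1$, and let $A\subset K_t$ be a compact set with a $k$-hole over $(b,d)$, of size $\rho$.*

*(a) There is a point $c$ with $\operatorname{dist}(c,A)\ge d$ such that*
$$\int M_k(\rho,|y-c|)\,d\mathbb P(y)\le t .$$

*(b) The inradius satisfies*
$$r(K_t)\ \ge\ \sqrt{\frac{k}{k+1}}\;\rho .$$

*If $m\ge k+2$, the constant in (b) cannot be increased, even when $A$ is required to be a one-sided trimmed support, with arbitrary $\alpha_1\in[0,1)$, and $K_t$ its trimming region.*

**Sketch of the proof.** Suppose that a function is subharmonic on every $(k+1)$-plane. After a small perturbation its critical points have index at most $k$, so its sublevel sets have no homology in degree $k$. The function $\bar D$ is of this kind.

We raise $\bar D$ inside a ball of radius $\rho$ about $c$, keeping this property, until its value at $c$ is almost the integral in (a). If (a) failed, finitely many such modifications would give a sublevel set that contains the cycle and avoids all points far from $A$. The cycle would then die too early. Part (b) follows from (a) by an inequality for spherical means and a suitable choice of centre. $\square$

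**Corollary 1.1.** *If a compact set $A$ has a $k$-hole of size $\rho$, then every probability measure on $A$ satisfies $\max_A\bar D\ge M_k(1,1)\,\rho$. Equality holds for the uniform distribution on a round $k$-sphere of radius $\rho$.*

Indeed, in (a) we have $|y-c|\ge d\ge\rho$ for all $y\in A$. Thus, among connected compact sets with a $k$-hole of given size, the round sphere has the smallest rendezvous number in the sense of Gross (1964).

### 4.2 Shape of the Trimming Region

**Theorem 2.** *Let $K_t\subset\mathbb R^m$ be nonempty, with $m\ge2$, and put $r=r(K_t)$.*

*(a) For $j\ge2$, every $j$-dimensional ball in $K_t$ has radius at most $\sqrt{j/(j-1)}\,r$.*

*(b) The set $K_t$ lies within distance $3\sqrt2\,r$ of a line. If $r>0$, it contains a prolate spheroid whose concentric dilate by the factor $14$ contains $K_t$.*

*(c) Every Vietoris–Rips bar $(b,d)$ of positive degree of a compact subset of $K_t$ satisfies $d^2-b^2\le18r^2$.*

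**Remark 1.** A prolate spheroid is an ellipsoid in which all semi-axes other than the longest are equal. So the trimming region can follow the data in one direction only, whatever the dimension. For general convex bodies, even approximation by arbitrary ellipsoids can require a factor $m$.

### 4.3 Outliers That Survive Trimming

Let $\Lambda\subset\mathbb R^m$ be a proper affine subspace. A *pattern* is a finite nonempty set $\Theta$ of unit vectors orthogonal to $\Lambda$, of diameter at most $1$, such that $\sum_{\theta'\in\Theta}|\theta-\theta'|$ is the same for all $\theta\in\Theta$.

A single unit normal is a pattern. If $j\ge1$ and $e_0,\dots,e_{j+1}$ are orthonormal normals, then
$$\Theta_j=\Big\{\tfrac{\sqrt3}{2}e_0\pm\tfrac12e_i:1\le i\le j+1\Big\}$$
is also a pattern. It is the vertex set of a cross-polytope, and it has the Vietoris–Rips bar $(1/\sqrt8,\,1/2)$ in degree $j$.

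**Theorem 3.** *Let $X_1,\dots,X_n\in\Lambda$ be points not all on one line. Fix the trimming proportions, and let $r_n$ be the inradius in $\mathbb R^m$ of the trimming region of this sample. Let $\Theta$ be a pattern with fewer than $n$ elements.*

*There are $c\in\Lambda$ and $z\ge r_n$ such that, when the points $c+z\Theta$ are added and the enlarged sample is trimmed, all of them are retained. The resulting Vietoris–Rips diagrams contain every positive-degree bar of $z\Theta$. If $z>0$, they also contain a finite bar of degree zero and length at least $z/2$.*

The added points are at distance $z$ from $\Lambda$, and hence at least that far from the convex hull of the data. By Theorem 1, $z\ge\sqrt{k/(k+1)}\,\rho$ for every $k$-hole of size $\rho$ in the trimmed *uncontaminated* sample.

For an i.i.d. sample from $\mathbb P$, consider the bottleneck distance between the degree-$j$ Vietoris–Rips diagrams of $\mathcal S$ and of the trimmed enlarged sample. Let $e_n(j,\ell)$ be its supremum over all ways of adding at most $\ell$ points.

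**Corollary 3.1.** *Fix the trimming proportions and let $r$ be the inradius of the trimming region of $\mathbb P$. The following hold almost surely.*

*(a) Suppose that $\mathbb P$ is carried by $\Lambda$ but not by a line. If $\mathcal S$ is connected, then*
$$\liminf_n e_n(0,1)\ge r/4 .$$
*If $j\ge1$, $\Lambda$ has codimension at least $j+2$, and $\mathcal S$ has no Vietoris–Rips bar of degree $j$, then*
$$\liminf_n e_n(j,2j+2)\ge r/14 .$$

*(b) Suppose that $\mathbb P(\bar D\le t)>1-\alpha_1$ for all $t>t_1$. If $j\ge1$ and $\ell_n=o(n)$, then*
$$\limsup_n e_n(j,\ell_n)\le 3r/\sqrt2 .$$

**Remark 2.** Where both parts apply, the worst-case error has exact order $r$, and a bounded number of outliers attains this order. By Theorem 2(c), it is then at least a universal constant times the longest positive-degree bar of $\mathcal S$. In particular, if $\mathcal S$ has such a bar, no vanishing rate of convergence survives this contamination.

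### 4.4 Changing the Power of the Distance

**Theorem 4.** *Let $k\ge1$ and $1-k<p<2$, and let $A\subset\{\bar D_p\le t\}$ be compact. Assume one of the following:*

*(i) $H_k(A)\to H_k(A^\varepsilon)$ is nonzero for all $0<\varepsilon<\rho$;*

*(ii) $p\ge1$ and $A$ has a $k$-hole of size $\rho$.*

*Then*
$$r(\{\bar D_p\le t\})\ \ge\ \sqrt{\frac{k+p-1}{k+1}}\;\rho .$$
*If $m\ge k+2$, this constant is the best one valid for all $\mathbb P$, $A$ and $t$, and for $p\le1-k$ no positive constant is valid under (i).*

**Remark 3.** A smaller power therefore weakens the obstruction. Removing it requires a kernel at least as singular as the Newtonian kernel of $\mathbb R^{k+1}$.

## 5 Examples

In this section $m\ge k+2$, and we write $x=(x',x'')\in\mathbb R^{k+1}\times\mathbb R^{m-k-1}$. The sphere $S^k$ has a $k$-hole over $(0,1)$.

### 5.1 Case Study 1: Circular and Spherical Structures

Let $\mathbb P=\sigma_1$. For all trimming proportions, $\mathcal S=S^k$ and $t_1=M_k(1,1)$. Convexity and symmetry give $\bar D(x',x'')\ge\bar D(0,x'')=\sqrt{1+|x''|^2}$. Hence
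$$r(K_{t_1})\le\sqrt{M_k(1,1)^2-1}.$$
For the circle, $M_1(1,1)=4/\pi$ and the right side is about $0.788$, against the lower bound $0.707$ of Theorem 1. For the two-sphere, $M_2(1,1)=4/3$ and the two numbers are about $0.882$ and $0.816$. So little improvement is possible for any fixed proportions.

### 5.2 Case Study 2: A Sphere with Distant Contamination

Let $\mathbb P=(1-\alpha)\sigma_1+\alpha\sigma_R$ with $R>1$, and trim one-sidedly with $\alpha_1=\alpha$. On $\mathbb R^{k+1}$ the function $\bar D$ is radial and strictly convex. Therefore
$$\mathcal S=S^k,\qquad t_1=(1-\alpha)M_k(1,1)+\alpha M_k(1,R).$$
The integral in Theorem 1(a) is convex and even in $c$, and it equals $t_1$ at $c=0$. Thus (a) is an equality for every $\alpha$.

As in Section 5.1, $r(K_{t_1})\le z$, where
$$(1-\alpha)\sqrt{1+z^2}+\alpha\sqrt{R^2+z^2}=t_1 .$$
As $\alpha\to1$, we have $z^2\to M_k(1,R)^2-R^2$. Taylor expansion gives
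$$M_k(1,R)=R+\frac{k}{2(k+1)R}+O(R^{-2}),$$
so this limit tends to $k/(k+1)$ as $R\to\infty$. This proves the sharpness assertion of Theorem 1.

## 6 Concluding Remarks

Trimming by average distance cannot retain a large hole and have a thin trimming region. The optimal trade-off for Čech bars, taken over all trimming proportions, is the constant $\sqrt{k/(k+1)}$.

Two constants are not determined here. The first is the best constant for fixed proportions, which for loops in dimension at least three lies between $1/\sqrt2$ and $\sqrt{16/\pi^2-1}$. The second is the best constant for Vietoris–Rips bars. Also, while Theorems 1 and 2 hold for all data, Theorem 3 concerns data in a proper affine subspace. It does not rule out good behaviour when the signal is a whole level hypersurface of $\bar D$, such as a round circle in the plane.

## Appendix

In A.1–A.3 we fix $1\le k<m$ and $1-k<p<2$, and put
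$$\beta=\frac{k+p-1}{2},\qquad \kappa=\frac{k+p-1}{k+1}\in(0,1).$$

### A.1 A Comparison Principle

Call a continuous function on an open subset of $\mathbb R^m$ *admissible* if its restriction to every affine $(k+1)$-plane is subharmonic. These are the continuous $(k+1)$-plurisubharmonic functions of Harvey and Lawson (2013). Admissibility is a local property. It is preserved by finite maxima, positive mixtures and mollification.

**Lemma 1.** *Let $U$ be admissible and bounded below on $\mathbb R^m$. Let $E$ be compact and $O$ open, with $\max_EU<\inf_{\mathbb R^m\setminus O}U$. Then $H_k(E)\to H_k(O)$ is zero.*

*Proof.* Let $\chi$ be a radial mollifier. Averaging the sub-mean inequality over all $(k+1)$-planes through a point gives $U*\chi\ge U$. Put
$$\tilde U=U*\chi+\eta|x-x_0|^2,\qquad |x_0|\le1 .$$
If the support of $\chi$ and $\eta>0$ are small enough, then $\max_E\tilde U<\inf_{\mathbb R^m\setminus O}\tilde U$. The function $\tilde U$ is smooth and proper. By Sard's theorem it is a Morse function for almost every $x_0$. Choose a regular value $v$ such that $W=\{\tilde U\le v\}$ satisfies $E\subset W\subset O$.

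The Hessian of $\tilde U$ has positive trace on every $(k+1)$-plane, so every critical point has index at most $k$. By Morse theory, $\mathbb R^m$ is obtained from $W$, up to homotopy, by attaching cells of dimension at most $k$. Hence $H_{k+1}(\mathbb R^m,W)=0$, and $H_k(W)$ injects into $H_k(\mathbb R^m)=0$. The map in question factors through $H_k(W)$. $\square$

Put $\Phi(u)=\int_1^uv^{-(k+1)/2}dv$, and let $Q(x)=a|x-w|^2+a'$ with $a,a'\ge0$. Consider an affine $(k+1)$-plane, and let $\pi$ be the orthogonal projection onto its direction space. Where $Q>0$, the Laplacian of $\Phi\circ Q$ along this plane is
$$2a(k+1)\,\Phi'(Q)\Big(1-\frac{a|\pi(x-w)|^2}{Q}\Big)\ge0. \tag{1}$$
It vanishes if $a'=0$ and the plane contains $w$.

Moreover, there is a constant $\gamma>0$ such that
$$\phi_p(u)=\gamma\int_0^\infty\big[\Phi(u+\lambda)-\Phi(1+\lambda)\big]\lambda^{\beta-1}d\lambda,\qquad u>0. \tag{2}$$
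The integral converges because $0<\beta<(k+1)/2$. Both sides vanish at $u=1$, and by scaling both derivatives are positive multiples of $u^{p/2-1}$.

Fix $\tau>0$ and define
$$\phi(u)=\phi_p(u+\tau),\qquad f(x)=\int\phi(|x-y|^2)\,d\mathbb P(y),\qquad M^\phi(\rho,s)=\int\phi(|\rho\theta-se|^2)\,d\sigma_1(\theta).$$
By (1) and (2), $f$ is admissible. It is bounded below by $\phi(0)$.

**Lemma 2.** *For each $\rho>0$ there is a continuous function $h(x,y)$ on $\{|x|\le\rho\}\times\mathbb R^m$, admissible in $x$ on the open ball, such that*
$$h(x,y)=\phi(|x-y|^2)\ \text{ for }|x|=\rho,\qquad h(0,y)=M^\phi(\rho,|y|).$$

*Proof.* For $\lambda>0$, let $\mu$ be the larger root of
$$\mu^2-(\rho^2+|y|^2+\tau+\lambda)\mu+\rho^2|y|^2=0 .$$
The roots are real and distinct, and $\mu>\rho|y|$. Put
$$Q_\lambda(x,y)=\mu-2\langle x,y\rangle+|x|^2|y|^2/\mu .$$
For $|x|=\rho$, this equals $|x-y|^2+\tau+\lambda$. If $y=0$, it is constant in $x$. Otherwise
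$$Q_\lambda(x,y)=\frac{|y|^2}{\mu}|x-w|^2,\qquad w=\frac{\mu y}{|y|^2},\qquad |w|>\rho .$$
In both cases its extrema over the ball are attained on the boundary, so
$$\tau+\lambda\le Q_\lambda(x,y)\le(\rho+|y|)^2+\tau+\lambda\qquad(|x|\le\rho). \tag{3}$$

Define
$$h(x,y)=\gamma\int_0^\infty\big[\Phi(Q_\lambda(x,y))-\Phi(1+\lambda)\big]\lambda^{\beta-1}d\lambda .$$
Continuity follows from (3) and dominated convergence, admissibility from (1), and the boundary values from (2).

A $(k+1)$-dimensional linear subspace containing $y$ contains all the poles $w$. Hence $h(\cdot,y)$ is harmonic on the intersection of that subspace with the open ball. The mean value property gives the stated value of $h(0,y)$. $\square$

**Proposition 1.** *Let $E$ be compact, let $O\supset E$ be bounded and open, and suppose that $H_k(E)\to H_k(O)$ is nonzero. If $0<\rho<\operatorname{dist}(E,\mathbb R^m\setminus O)$, then some $c\notin O$ satisfies*
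$$G(c):=\int M^\phi(\rho,|y-c|)\,d\mathbb P(y)\le\max_Ef .$$

*Proof.* Put $v=\max_Ef$, and suppose that $G(c)>v$ for all $c\notin O$. For such $c$ and for $|x-c|\le\rho$, let
$$h_c(x)=\int h(x-c,y-c)\,d\mathbb P(y)-\tfrac12\big(G(c)-v\big).$$
Then $h_c(c)>v$, while $h_c<f$ on the sphere $|x-c|=\rho$.

Define $U_c=\max(f,h_c)$ on the ball and $U_c=f$ outside it. This function equals $f$ near the sphere, so it is admissible on $\mathbb R^m$. It equals $f$ on $E$, because the ball misses $E$.

As $|x|\to\infty$, $f(x)$ tends to $\sup\phi$, which exceeds $v$. Choose $v'\in(v,\sup\phi)$. The set $\{f\le v'\}\setminus O$ is compact, so finitely many of the open sets $\{U_c>v\}$ cover it. Let $U$ be the maximum of $f$ and the corresponding functions $U_c$. Then
$$\max_EU=v<\inf_{\mathbb R^m\setminus O}U,$$
which contradicts Lemma 1. $\square$

### A.2 Three Further Lemmas

The first lemma moves a cycle from the thickened set into the convex hull.

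**Lemma 3.** *Let $A$ be compact, let $0<b'<d'$, and suppose that $H_k(A^{b'})\to H_k(A^{d'})$ is nonzero. There is a compact set $E\subset\operatorname{conv}A$ such that*
$$\operatorname{dist}(E,\mathbb R^m\setminus A^{d'})\ge\sqrt{d'^2-b'^2}$$
*and $H_k(E)\to H_k(A^{d'})$ is nonzero.*

*Proof.* A probability measure $\nu$ on $A$ with mean $\bar\nu$ satisfies, for all $w\in\mathbb R^m$,
$$\int|u-w|^2d\nu(u)=\operatorname{Var}\nu+|\bar\nu-w|^2,\qquad\text{where } \operatorname{Var}\nu=\int|u-\bar\nu|^2d\nu(u). \tag{4}$$
Let $E$ be the set of means of those $\nu$ with $\operatorname{Var}\nu\le b'^2$. It is compact by weak compactness. If $w\notin A^{d'}$, the left side of (4) is at least $d'^2$. This gives the distance bound.

Fix a probability measure with support $A$. For $x\in A^{b'}$, let $\nu_x$ have density proportional to $(b'-|x-u|)_+$ with respect to it. Then $\bar\nu_x$ is continuous in $x$, and $\int|u-x|^2d\nu_x<b'^2$. By (4), $\bar\nu_x\in E$.

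Again by (4), every $w$ on the segment from $x$ to $\bar\nu_x$ satisfies $\int|u-w|^2d\nu_x<b'^2$, and so lies in $A^{b'}$. Thus the inclusion $A^{b'}\to A^{d'}$ is homotopic to a map that factors through $E$. $\square$

For $p>0$, the next lemma is Theorem 2.1 of Ivanisvili et al. (2020). We give a proof that also covers $p\le0$.

**Lemma 4.** *For $\rho>0$ and $s\ge0$,*
$$\int\phi_p(|\rho\theta-se|^2)\,d\sigma_1(\theta)\ge\phi_p(s^2+\kappa\rho^2).$$

*Proof.* Let $p\ne0$, and put $a=-p/2>-1$ and $g=(k+1)/2$, so that $\kappa=\beta/g$. In $\mathbb R^{k+1}$ we have $\Delta^i|x|^p=4^i(a)_i(-\beta)_i|x|^{p-2i}$, where $(\cdot)_i$ is the rising factorial. Pizzetti's series for spherical means therefore gives the classical formula
$$F(q):=\int|e-\sqrt q\,\theta|^p\,d\sigma_1(\theta)={}_2F_1(a,-\beta;g;q),\qquad 0\le q<1 .$$
Thus $F>0$ and $\mathcal LF=0$, where
$$\mathcal Lu=q(1-q)u''+\big(g-(a-\beta+1)q\big)u'+a\beta u .$$
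For $F_0(q)=(1+\kappa q)^{-a}$, direct calculation gives
$$\mathcal LF_0=a(a+1)\kappa(\kappa+1)\,q\,(1+\kappa q)^{-a-2}.$$
With $w(q)=q^g(1-q)^{a-\beta+1-g}$, we have
$$\big(w\,(F_0'F-F_0F')\big)'=\frac{wF\,\mathcal LF_0}{q(1-q)} .$$
Since $w(0)=0$, the derivative $(F_0/F)'$ has the sign of $a$. As $F_0(0)=F(0)$, it follows that $(F-F_0)/p\ge0$. Taking $q=\rho^2/s^2$ proves the claim for $\rho<s$.

For $s<\rho$, use the symmetry of the left side in $(\rho,s)$ and the inequality $\rho^2+\kappa s^2\ge s^2+\kappa\rho^2$. The case $s=\rho$ follows by dominated convergence, since $p>-k$. The case $p=0$ follows by letting $p\to0$. $\square$

For $z>0$, put
$$\Psi_z(c)=\int\phi_p(|c-y|^2+z^2)\,d\mathbb P(y).$$
Projecting $c$ onto the convex hull of $\mathbf{Supp}(\mathbb P)$ does not increase $\Psi_z$. Hence $\min\Psi_z$ is attained in that hull and is continuous in $z$.

**Lemma 5.** *If $c$ minimizes $\Psi_z$, then $\bar D_p\le\Psi_z(c)$ on the closed ball of radius $z$ about $c$.*

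*Proof.* Put $u_y=|c-y|^2+z^2$. If $|v|\le z$, then $|c+v-y|^2\le u_y+2\langle v,c-y\rangle$. Since $\phi_p$ is increasing and concave,
$$\phi_p(|c+v-y|^2)\le\phi_p(u_y)+2\phi_p'(u_y)\langle v,c-y\rangle .$$
The last term integrates to $\langle v,\nabla\Psi_z(c)\rangle=0$. $\square$

### A.3 Proofs of Theorems 1 and 4

**Theorem 1(a).** Take $p=1$, $b<b'<d'<d$ and $0<\rho'<\sqrt{d'^2-b'^2}$. Let $E$ be given by Lemma 3. By convexity, $\bar D\le t$ on $E$.

Apply Proposition 1 with $O=A^{d'}$ and radius $\rho'$. Since $\sqrt u\le\sqrt{u+\tau}\le\sqrt u+\sqrt\tau$, we obtain a point $c$ with
$$\operatorname{dist}(c,A)\ge d',\qquad\int M_k(\rho',|y-c|)\,d\mathbb P(y)\le t+\sqrt\tau .$$
These points stay bounded, because $M_k(\rho',s)\ge s$. Let $\tau\to0$, $b'\to b$, $d'\to d$ and $\rho'\to\rho$, and pass to a convergent subsequence.

**The inequality of Theorem 4.** This contains Theorem 1(b) as the case $p=1$. Let $0<\rho'<\rho$. Under (i), take $E=A$ and $O=A^\varepsilon$ with $\rho'<\varepsilon<\rho$. Under (ii), take $E$ and $O=A^{d'}$ from Lemma 3, with $\rho'^2<d'^2-b'^2$. In both cases $\bar D_p\le t$ on $E$; under (ii) this follows from the convexity of $\bar D_p$.

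Since $\phi\ge\phi_p$, Proposition 1 and Lemma 4 give
$$\min\Psi_{\sqrt\kappa\rho'}\le\max_Ef\qquad\text{for every }\tau>0 .$$
As $\tau\downarrow0$, the continuous functions $f$ decrease pointwise to $\bar D_p$. Compactness of $E$ then gives $\lim_{\tau\downarrow0}\max_Ef\le t$. Letting $\rho'\uparrow\rho$, we get $\min\Psi_{\sqrt\kappa\rho}\le t$. Lemma 5 supplies the ball.

**Sharpness.** Theorem 1 was treated in Section 5.2. For Theorem 4, use the coordinates of Section 5. Take $\mathbb P=\sigma_R$ and $A=S^k$, and let $t$ be the value of $\bar D_p$ on $A$.

For $x''\ne0$, the function $\bar D_p(\cdot,x'')$ is radial, and it is subharmonic by (1) and (2). Hence
$$\bar D_p(x',x'')\ge\bar D_p(0,x'')=\phi_p(R^2+|x''|^2).$$
So $r(\{\bar D_p\le t\})\le z_R$, where $\phi_p(R^2+z_R^2)=t$. Taylor expansion gives
$$t=\phi_p(R^2)+\tfrac\kappa2R^{p-2}+O(R^{p-3}),$$
and therefore $z_R^2\to\kappa$ as $R\to\infty$.

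**The range $p\le1-k$.** Take $\mathbb P=\sigma_1$, and let $t_0\in[-\infty,\infty)$ be the value of $\bar D_p$ on $S^k$. We claim that $\bar D_p\ge t_0$ on $\mathbb R^{k+1}$. If $p\le-k$, then $t_0=-\infty$. Otherwise $\bar D_p$ is continuous on $\mathbb R^{k+1}$, is superharmonic off $S^k$, and tends to its supremum at infinity. The minimum principle then gives the claim.

Off $\mathbb R^{k+1}$, the function $\bar D_p$ is finite, continuous and strictly larger than at the projected point. Hence, as $t\downarrow t_0$, the bounded sets $\{\bar D_p\le t\}$ lie in arbitrarily thin neighbourhoods of $\mathbb R^{k+1}$. They all contain $S^k$, and their inradii tend to zero. $\square$

### A.4 Proof of Theorem 2

(a) Apply Theorem 1(b) to the boundary sphere of the ball, with $k=j-1$.

(b) The first step is a standard comparison of inner and outer radii; compare Perel'man (1987). Let $x_0,x_1\in K_t$ realize the diameter $L$, which we may assume is positive. Let $x_2\in K_t$ be at distance $R$ from the line through them. The triangle $x_0x_1x_2$ has area $LR/2$ and perimeter at most $3L$, so it contains a disc of radius $R/3$. By (a), $R\le3\sqrt2\,r$.

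Now let $r>0$, and put the origin at the midpoint of $x_0x_1$. Every point of $K_t$ has component of length at most $L/2$ along the line and at most $3\sqrt2\,r$ orthogonal to it. Let $c$ be the centre of an inscribed ball of radius $r$.

By convexity, $K_t$ contains all midpoints between this ball and the segment $x_0x_1$. It therefore contains the spheroid centred at $c/2$ with semi-axis $L/4$ along the line and all other semi-axes $r/2\le L/4$. For $x\in K_t$, the two components of $x-c/2$ have lengths at most $3L/4$ and $9\sqrt2\,r/2$. So the dilation factor $\sqrt{9+162}<14$ suffices.

(c) Let $A\subset K_t$ be compact. Let $C_\varepsilon$ be the complex of finite subsets of $A$ whose projection onto the line has diameter at most $2\varepsilon$. By (b) and the Pythagorean theorem,
$$\mathbb{VR}_\varepsilon(A)\subset C_\varepsilon\subset\mathbb{VR}_{\sqrt{\varepsilon^2+18r^2}}(A).$$
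On any finite vertex set, $C_\varepsilon$ is the nerve of a family of intervals. It therefore has no homology in positive degree. Every class present at scale $\varepsilon$ has thus died by scale $\sqrt{\varepsilon^2+18r^2}$. Let $\varepsilon\downarrow b$. $\square$

### A.5 Proof of Theorem 3

Here $\bar D$ and $t_1$ refer to the uncontaminated sample. Let $\ell=|\Theta|$, $N=n+\ell$ and
$$J=\min\{n,\ N-\lfloor\alpha_1N\rfloor\}.$$
Then $J\ge n-\lfloor\alpha_1n\rfloor$. Also $J\ge\lfloor\alpha_2N\rfloor+1$: this is immediate for one-sided trimming, and for two-sided trimming it follows from $J>N/2$. Hence a point whose score equals the $J$-th smallest score of the enlarged sample is retained.

For $z\ge0$, put
$$\psi_z(c)=\frac1n\sum_{i=1}^n\sqrt{|c-X_i|^2+z^2}.$$
Since the points are not collinear, $\psi_z$ is strictly convex. Its unique minimizer $c_z$ lies in their convex hull and is continuous in $z$.

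Add the points $c_z+z\Theta$, and let $\omega=\sum_{\theta'\in\Theta}|\theta-\theta'|\le\ell$. The sums of distances to the enlarged sample, from an added point and from $X_i$, are respectively
$$s(z)=n\psi_z(c_z)+\omega z,\qquad s_i(z)=n\bar D(X_i)+\ell\sqrt{|X_i-c_z|^2+z^2}.$$
At $z=0$, we have $s\le s_i$ for all $i$. For large $z$, we have $s>s_i$ for all $i$, because $\ell<n$. By continuity, there is a $z$ at which $s(z)$ equals the $J$-th smallest of the $s_i(z)$. It is then also the $J$-th smallest of all $N$ sums. So the added points are retained, together with at least one $X_i$.

For at least $J$ indices $i$,
$$n\bar D(X_i)+\ell z\le s_i(z)\le s(z)\le n\psi_z(c_z)+\ell z .$$
It follows that $t_1\le\min\psi_z$. A point at distance $z'>z$ from $\Lambda$ has $\bar D\ge\min\psi_{z'}>t_1$. Hence $K_{t_1}$ lies within distance $z$ of $\Lambda$, and $r_n\le z$.

For $\varepsilon<z/2$, no edge joins an added point to an original point. This gives the bar of degree zero. For $\varepsilon\ge z/2$, the added points span a simplex. Their persistent homology in each positive degree is therefore a direct summand of that of the retained set. $\square$

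### A.6 Proof of Corollary 3.1

Let $\bar D_n$ be the average distance for $\mathbb P_n$. Then $\sup_x|\bar D_n(x)-\bar D(x)|$ is at most the $1$-Wasserstein distance between $\mathbb P_n$ and $\mathbb P$, which tends to zero almost surely. We work on the event where this holds and where the Glivenko–Cantelli theorem holds for the variables $\bar D(X_i)$.

(a) The sample is eventually not collinear, and the lower limit of its upper threshold is at least $t_1$. Since $\mathbb P$ is not carried by a line, $\bar D$ is strictly convex. Its maximum over any closed ball in the interior of $K_{t_1}$ is therefore less than $t_1$. Every such ball eventually lies in the sample trimming region, so $\liminf r_n\ge r$.

Apply Theorem 3 with a single normal vector, or with $\Theta_j$. This gives a finite bar of length at least $r_n/2$, or at least $(1/2-1/\sqrt8)r_n\ge r_n/7$, respectively. The diagram of $\mathcal S$ has no finite bar in that degree. The new bar must therefore be matched to the diagonal, at a cost of half its length.

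(b) Fix $t>t_1$, and add $\ell\le\ell_n$ points, so that $N=n+\ell$. For large $n$, at least $N-\lfloor\alpha_1N\rfloor$ original points satisfy $\bar D\le t$. One of them, say $x_*$, has score in the enlarged sample at least the upper threshold. By the triangle inequality, every retained point $x$ then satisfies
$$\bar D_n(x)\le\bar D_n(x_*)+\frac{\ell}{n}|x-x_*|,\qquad |x-x_*|\le\bar D(x)+t .$$
Thus $\bar D(x)\le t+o(1)$, uniformly over the added points.

Consequently, for each $t'>t_1$, both the retained set and $\mathcal S$ eventually lie in $K_{t'}$. By Theorem 2(c), all their bars of degree $j$ have length at most $3\sqrt2\,r(K_{t'})$. Match them all to the diagonal and let $t'\downarrow t_1$. Since $r(K_{t'})\to r$ by compactness, the bound follows. $\square$
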